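\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\ub}{\mathrm{ub}}
\newcommand{\en}{\operatorname{en}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Analysis of Bit-reversal Broadcast Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the RBO protocol, $n=2^k$ frames sorted by their keys are broadcast
cyclically in bit-reversal order. A receiver starts in an arbitrary time slot
and looks for the keys in an interval $[\kappa',\kappa'']$. Kik proved that,
on a reliable channel, it finds such a key or learns that none exists within
one cycle and with at most $2k+1$ wake-ups. We give a self-contained proof of
a few lines: during the search, each doubling of the elapsed time costs at
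most two wake-ups.

We also show that, on a reliable channel, the exact worst case of this search
is $2k-1$ wake-ups for $k\ge3$, and that at most $2k+1$ unwanted frames are
received in the entire execution. If receptions succeed independently with
probability $p>0$, the expected number of wake-ups for unwanted frames is at
most $1+2k(1+1/p)+2(1-p)/p^2$.
\end{abstract}

\section{Introduction}

RBO \cite{Kik11,Kik12} lets a receiver pick selected frames out of a long
periodic broadcast while its radio stays off most of the time. The $n=2^k$
frames are indexed in the order of their keys and sent in the bit-reversal
order of their indexes. The receiver maintains an interval of indexes in which
the wanted keys may still lie. It wakes up only for the indexes in this
interval, and every unwanted key that it hears makes the interval shorter.
Each wake-up costs one unit of energy.

For a receiver that starts together with the cycle, this is essentially binary
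search. The main theorem of Kik's report \cite[Theorem~1]{Kik12} says that an
arbitrary starting slot is only about twice as expensive. If no frame is lost,
then within $n$ slots and $2k+1$ wake-ups the receiver obtains a wanted frame
or knows that there is none.

This note contributes the following.
\begin{itemize}
\item A short proof of that theorem (Theorem~\ref{thm:main}). It needs only
the description of the protocol and Lemma~\ref{lem:blocks}, whose proof takes
two sentences. Everything after Theorem~\ref{thm:main} is supplementary.
\item The exact worst case of the same search, $2k-1$ wake-ups for $k\ge3$
(Corollary~\ref{cor:exact}).
\item The bound $2k+1$ on the number of unwanted frames ever received on a
reliable channel (Section~\ref{sec:extra}). The earlier bounds were $4k+2$
\cite{Kik12} and $2k+3$ \cite{KGK12}.
\item For receptions that succeed independently with probability $p>0$, a
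bound on the expected number of wake-ups for unwanted frames in which the term
$(8k+4)/p$ of \cite{Kik12} is replaced by $1+2k(1+1/p)$
(Section~\ref{sec:unreliable}).
\end{itemize}
The protocol is unchanged, so for applications and implementation we refer to
\cite{Kik11,Kik12}.

\subsection{Related Work}

Kik introduced RBO in \cite{Kik11}, where he proved the bound $2k+2$ and gave
an instance that needs $2k-1$ wake-ups. The simplest earlier proof known to us
is the one in \cite{Kik12}. It cuts time into segments aligned with the
broadcaster's clock and cuts each segment into the levels of a search tree.
Three lemmas describe the resulting sets of indexes, and four more count the
wake-ups when no wanted key exists. A final argument reduces the general case
to that one. Kik, G\k{e}bala and Kuty{\l}owski \cite{KGK12} use the same
decomposition and sixteen lemmas to show that the two ends of the receiver's
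interval move at most $k+1$ and $k+2$ times.

We keep Kik's guiding idea: the indexes already sent are dense, which makes
the interval short, and the indexes sent next are sparse, so few of them fall
into it. The change is that we cut time by the \emph{receiver's} clock, at
$1,2,4,\dots$, and measure the interval by the number of dyadic blocks that it
meets. One fact then supplies both density and sparsity. The binary expansion
of the starting slot plays no role, and present and absent keys are treated
together.

That fact, Lemma~\ref{lem:blocks}, is a classical property of the van der
Corput sequence; see \cite[Section~2]{FKP15}. Search trees built from initial
segments of that sequence were studied by Steiner \cite{Ste04}.

\section{Notation and preliminaries}

We mostly follow the notation of \cite{Kik12}. Write $[[a,b]]$ for the set of
integers $x$ with $a\le x\le b$. Fix an integer $k\ge0$ and put $n=2^k$. The
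elements of $[[0,n-1]]$ are called \emph{indexes} and are written with exactly
$k$ bits. Reading the bits of $x$ backwards gives the index $\rev_k(x)$.

The frame with index $x$ has key $\kappa_x$, where
$\kappa_0\le\dots\le\kappa_{n-1}$ belong to some linearly ordered set. Given
$\kappa'\le\kappa''$, a key or its frame is \emph{wanted} if the key lies in
$[\kappa',\kappa'']$.

\subsection{The protocol}

In its slot $u$ the broadcaster sends the frame with index
$\rev_k(u\bmod n)$. The receiver starts in an arbitrary broadcaster's slot
$s$. Unless stated otherwise, we number the slots from that moment, so slot
$t\ge0$ carries the index
\[
  x_t=\rev_k\bigl((s+t)\bmod n\bigr).
\]
The receiver begins with $\lb=0$ and $\ub=n-1$. It \emph{wakes up} in slot $t$
if and only if $\lb\le x_t\le\ub$, and then acts as follows:
\begin{itemize}
\item if $\kappa_{x_t}<\kappa'$, it sets $\lb\leftarrow x_t+1$;
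\item if $\kappa_{x_t}>\kappa''$, it sets $\ub\leftarrow x_t-1$;
\item otherwise it reports the frame.
\end{itemize}
When $\lb>\ub$, it announces that no key is wanted and never wakes up again.
Since the keys are sorted, the index of a wanted frame never leaves
$[[\lb,\ub]]$. Until Section~\ref{sec:unreliable}, every reception succeeds.

Let $I_t$ be the interval $[[\lb,\ub]]$ just before slot $t$. Call slot $t$ a
\emph{hit} if it carries a wanted frame. Directly from the rules,
\begin{equation}\label{eq:shrink}
  I_0\supseteq I_1\supseteq I_2\supseteq\cdots,
  \qquad\text{and}\qquad
  x_t\notin I_{t+1}\ \text{ unless slot $t$ is a hit.}
\end{equation}

\subsection{Blocks and phases}

For $0\le j\le k$, a \emph{$j$-block} is the set of all indexes with given $j$
leading bits. The $j$-blocks partition $[[0,n-1]]$ into $2^j$ intervals. Slot
$t$ \emph{visits} the block that contains $x_t$.

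\begin{lemma}\label{lem:blocks}
For $0\le j\le k$, any $2^j$ consecutive slots visit each $j$-block exactly
once.
\end{lemma}

\begin{proof}
The $j$ leading bits of $x_t$ are the $j$ trailing bits of $s+t$, reversed.
Among $2^j$ consecutive integers, each pattern of $j$ trailing bits occurs
exactly once.
\end{proof}

For $0\le j<k$, \emph{phase $j$} consists of the $2^j$ slots
$[[2^j,2^{j+1}-1]]$. Slot $0$ and the $k$ phases make up the first $n$ slots.

\section{The analysis of the receiver's search}

The search ends in the slot
\[
  \tau=\min\{t\ge0 \mid \text{slot $t$ is a hit or } I_{t+1}=\emptyset\}.
\]
Let $\en(t)$ be the number of wake-ups in the slots $0,\dots,t$. (The sum that
defines $\en(t)$ in \cite{Kik12} omits slot $0$. Including it only strengthens
the theorem.)

\begin{theorem}[Kik \cite{Kik12}]\label{thm:main}
On a reliable channel, for every starting slot and every $[\kappa',\kappa'']$,
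the search satisfies $\tau<n$ and $\en(\tau)\le2k+1$.
\end{theorem}

\begin{proof}
The first $n$ slots carry all the indexes. If none of them is a hit, then
$I_n=\emptyset$ by \eqref{eq:shrink}. Hence $\tau<n$.

Consider a phase $j$ that the search reaches, that is, with $2^j\le\tau$. The
$2^j$ slots before it contain no hit and, by Lemma~\ref{lem:blocks}, visit
every $j$-block. So, by \eqref{eq:shrink}, $I_{2^j}$ contains no whole
$j$-block. Being an interval, it therefore meets at most two $j$-blocks. Every
wake-up of phase $j$ is a visit to one of these blocks, and by
Lemma~\ref{lem:blocks} the phase visits each of them once. Thus the phase has
at most two wake-ups. Slot $0$ and the $k$ phases together give
$\en(\tau)\le1+2k$.
\end{proof}

A look at the first eight slots closes the gap between this bound and the
example in \cite{Kik11}.

\begin{corollary}\label{cor:exact}
On a reliable channel with $k\ge3$, the maximum of $\en(\tau)$ over all keys,
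searched intervals and starting slots is $2k-1$.
\end{corollary}

\begin{proof}
Phases $3,\dots,k-1$ contribute at most $2(k-3)$ to $\en(\tau)$. For the upper
bound it thus suffices to show that slots $0,\dots,7$ contribute at most five.
Otherwise $\tau>3$, and the receiver wakes up in all of the slots $0,\dots,3$
and twice in phase $2$.

Let $y_t$ be the number formed by the three leading bits of $x_t$. Then
$(y_0,\dots,y_7)$ is a rotation of $(0,4,2,6,1,5,3,7)$ and is ordered like
$(x_0,\dots,x_7)$. After each slot $t\le3$, all later wake-ups are for indexes
on one side of $x_t$. Of the eight rotations, only those beginning with
$(6,1,5,3)$ and $(7,0,4,2)$ allow this. In the first, a wake-up of phase $2$
has $y_t\in\{2,4\}$, and these two values are separated by $y_3=3$. In the
second, it has $y_t\in\{1,3\}$, and these are separated by $y_3=2$. So phase
$2$ has at most one wake-up, a contradiction.

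The matching example is Kik's. Take $\kappa_x=x$, $\kappa'=\kappa''=(n+1)/2$
and $s=2$. For $l=2,\dots,k$, the broadcaster's slots $[[2^{l-1},2^l-1]]$
carry the odd multiples of $2^{k-l}$. Each of the two indexes
$n/2\pm2^{k-l}$ is closer to $\kappa'$ than all the indexes on its side sent
earlier in the search, so both cause wake-ups. One more wake-up, for the index
$n/2$ in the broadcaster's slot $n+1$, ends the search. The total is
$2(k-1)+1$.
\end{proof}

\subsection{Extra energy}\label{sec:extra}

After its first hit the receiver keeps collecting wanted frames and narrowing
its interval. A \emph{miss} is a wake-up in a slot that is not a hit, and the
\emph{extra energy} is the number of misses in the whole execution. A miss is
\emph{left} if the key is below $\kappa'$, and \emph{right} otherwise.

If left misses occur at all, let $r$ be the largest index with
$\kappa_r<\kappa'$. We always have $\ub\ge r$. So when an index $y\le r$ is
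sent, either $\lb>y$ already, or the receiver wakes up and sets $\lb$ to
$y+1$. Hence
\begin{equation}\label{eq:left}
  \text{if $x_t\le r$, then no wake-up after slot $t$ is for an index $\le x_t$.}
\end{equation}

Call a permutation $T$ of $[[0,2^k-1]]$ \emph{dyadic} if, for each $j\le k$,
the residue $T(x)\bmod2^j$ depends only on the $j$-block of $x$. We think of
$T(x)$ as the time of $x$. For an index $r$, an \emph{$r$-record} of $T$ is an
index $x\le r$ such that
\[
  0<T(x)=\min\{T(y)\mid x\le y\le r\}.
\]

\begin{lemma}\label{lem:records}
For every index $r$, a dyadic permutation $T$ of $[[0,2^k-1]]$ has at most $k$
$r$-records.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k\le1$, only $k$ indexes have positive time. For
$k\ge2$ the claim is trivial if $r\le1$, so let $m=\lfloor r/2\rfloor\ge1$.

The times of $2y$ and $2y+1$ are congruent modulo $2^{k-1}$. They are
therefore $T'(y)$ and $T'(y)+2^{k-1}$ in some order, where $T'$ is a dyadic
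permutation of $[[0,2^{k-1}-1]]$. In particular, the elements of
$P=\{2m-2,2m-1\}$ and $Q=\{2m,2m+1\}$ alternate in time. Note that $r\in Q$.

Below, a \emph{record} means an $r$-record of $T$. Suppose that $a$ records
lie to the left of $P$. Such a record $x$ has $T(x)<T'(m-1)<2^{k-1}$, and so
$T(x)=T'(\lfloor x/2\rfloor)$. Thus $x\mapsto\lfloor x/2\rfloor$ maps these
records to $a$ distinct $(m-1)$-records of $T'$, all smaller than $m-1$. Also,
an element of $P$ that comes after a record in $Q$ is not a record.

\emph{The order in time is $Q,P,Q,P$.} The first two elements are not both
records. The last one is not a record, because it comes after $r$. So there
are at most $a+2$ records. Since $T'(m-1)>0$, the index $m-1$ is a further
$(m-1)$-record of $T'$. By induction $a+1\le k-1$, as required.

\emph{The order in time is $P,Q,P,Q$.} The middle two elements are not both
records. So there are at most $a+e+2$ records, where $e=1$ if the first
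element is a record and $e=0$ otherwise. Since $T'(m-1)<T'(m)$, the $a$ images
above are also $m$-records of $T'$. So is $m$, and so is $m-1$ if $e=1$. By
induction $a+e+1\le k-1$, as required.
\end{proof}

\begin{theorem}\label{thm:extra}
On a reliable channel there are at most $k$ left misses and at most $k$ right
misses after slot $0$. Hence the extra energy is at most $2k+1$.
\end{theorem}

\begin{proof}
The first slot that carries $x$ is $T(x)=(\rev_k(x)-s)\bmod n$. This
permutation is dyadic, since the $j$ leading bits of $x$ determine
$\rev_k(x)\bmod2^j$. Let $r$ be as in \eqref{eq:left}. If a left miss occurs
in slot $t>0$, then \eqref{eq:left} shows that $t=T(x_t)$ and that $x_t$ is an
$r$-record of $T$. By Lemma~\ref{lem:records} there are at most $k$ such
slots. The reflection $x\mapsto n-1-x$ permutes the $j$-blocks, so
$x\mapsto T(n-1-x)$ is dyadic too, and the same argument bounds the right
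misses.
\end{proof}

\subsection{Unreliable network}\label{sec:unreliable}

Now let each slot be \emph{successful} with probability $p>0$, independently
of the others, and put $q=1-p$. A wake-up in a failed slot costs energy but
changes neither $\lb$ nor $\ub$. Misses are counted whether or not the slot is
successful. The count by phases still applies to the first $n$ slots. For the
later slots we follow the estimate in \cite{Kik12}.

\begin{theorem}\label{thm:unreliable}
If the slots succeed independently with probability $p\in(0,1]$, then the
expected number of misses in the whole execution is at most
$1+2k(1+1/p)+2q/p^2$.
\end{theorem}

\begin{proof}
We count the left misses after slot $0$. Let $r$ be as in \eqref{eq:left},
which remains true for every successful slot $t$.

For phase $j$, number the $j$-blocks $B_0,B_1,\dots$ leftwards, starting with
the one that contains $r$. The phase visits each of them once, so $B_0$
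contributes at most one miss. For $i\ge1$, a miss in $B_i$ requires the
failure of the $i-1$ slots before the phase that visit $B_1,\dots,B_{i-1}$.
The expected number of left misses in the phase is therefore at most
$1+\sum_{i\ge1}q^{i-1}=1+1/p$.

For $c,i\ge1$, a miss for the index $r-i+1$ during the slots
$[[cn,(c+1)n-1]]$ requires the failure of all the $ci$ slots before slot $cn$
that carry indexes from $[[r-i+1,r]]$. So the expected number of left misses
from slot $n$ on is at most
\[
  \sum_{c,i\ge1}q^{ci}\le\sum_{c,i\ge1}q^{c+i-1}=q/p^2 .
\]
The right misses are symmetric, and slot $0$ adds at most one miss.
\end{proof}

\end{document}
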